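# The Price of Exact Agnostic Learning with a Margin, for Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic boosting comes within a constant factor of the best $\gamma$-margin half-space in time $2^{O(1/\gamma^2)}\mathrm{poly}(1/\epsilon)$. To come within an additive $\epsilon$ from polynomially many examples, the known algorithms search exhaustively, in time about $(1/\epsilon)^{1/\gamma^2}$. We prove that this search is optimal in the statistical query model. If the tolerance is polynomial in $\epsilon$, with any dependence on $\gamma$, then for small $\gamma$ and $\epsilon\to0$ the number of queries needed is $(1/\epsilon)^{\Theta(1/\gamma^2)}$. The learner may output any hypothesis. For $\gamma$-margin votes over a sufficiently large number $n$ of base classifiers, and tolerance polynomial in $\epsilon$, the answer is $n^{\Theta(\log(1/\epsilon)/\gamma^2)}$.

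We also study the effect of more accurate statistics. Suppose that the comparison half-spaces keep all the data within a large constant multiple of the margin. Then, with tolerance $\epsilon^a$, the optimal exponent is $2^{-\Theta(a)}/\gamma^2$, for $a$ between a constant and a small multiple of $\log(1/\gamma)$. Thus a polynomial gain in accuracy divides the exponent of the cost by a constant.

## 1 Introduction

Ben-David, Long and Mansour [1] introduced agnostic boosting as a way around exhaustive search. Their application was to half-spaces with a margin. The examples lie in the Euclidean unit ball, and the learner is compared with the best half-space, which is charged for each example that it fails to classify with margin $\gamma$. Call the error of that half-space opt.

Ben-David and Simon [2] had achieved error $\mathrm{opt}+\epsilon$ in time $(1/\epsilon)^{O(1/\gamma^2)}$. Boosting brings the time down to $2^{O(1/\gamma^2)}\mathrm{poly}(1/\epsilon)$, but with a weaker guarantee on the error. That guarantee was $O(\mathrm{opt}^c)+\epsilon$ in [1], and later work improved it to a constant multiple of opt [11, 8, 7]. It is natural to ask whether the loss is necessary. A booster may output hypotheses that are not half-spaces, and one might hope to use this freedom to reach $\mathrm{opt}+\epsilon$ without the search.

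Earlier work leaves room for this hope. Diakonikolas, Kane and Manurangsi [7] rule out time $f(\gamma)\mathrm{poly}(1/\epsilon)$, under a complexity assumption, but only for learners that output a half-space. Daniely [5] proves conditional hardness for general hypotheses, when the margin shrinks with the dimension. This does not determine the exponent of $1/\epsilon$ at a fixed margin.

General hypotheses do help when data are plentiful. The kernel method of Shalev-Shwartz, Shamir and Sridharan [16] takes time $(1/\epsilon)^{\tilde O(1/\gamma)}$, but it uses about that many examples too. Shalev-Shwartz, Shamir and Tromer [17] drew attention to this gap and asked for lower bounds. A conditional separation of this kind was later proved for half-spaces over sparse vectors [6].

We answer the question for statistical query learners [13]. In this model the number of queries stands for time, and the inverse square of the tolerance stands for sample size. Suppose that $\mathrm{opt}\le\eta$, and put $r=\eta/\epsilon$. Our main result says that, with tolerance $\eta r^{-a}$, error $\mathrm{opt}+\epsilon$ requires
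$$r^{\,2^{-O(a)}/\gamma^2}$$
queries. It holds when $r$ and the dimension are large enough and $\gamma$ is small in terms of $a$. Boosting a pool of random half-spaces uses $r^{O(1/\gamma^2)}\mathrm{poly}(1/\epsilon)$ queries of tolerance $\Omega(\epsilon)$. So the exponent $1/\gamma^2$ of [2] is optimal for every fixed $a$. Taking $\eta=1/2$ and $\epsilon=\beta$ gives the cost of a $\beta$-weak agnostic learner for small $\beta$.

The same argument applies to the classifiers that boosting itself produces. To compete with the best $\gamma$-margin vote over $n$ base classifiers, at tolerance polynomial in $\epsilon$, one can do essentially no better than to try all majorities of $\log(1/\epsilon)/\gamma^2$ of them.

The factor $2^{-O(a)}$ reflects a real phenomenon. In our hard instances the comparison function takes values in $[-7\gamma,7\gamma]$. For all problems with this property we give an algorithm whose exponent is $2^{-\Omega(a)}/\gamma^2+O(a)$. We also show that this algorithmic result fails without a bound on the range.

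Our hard distributions are planted constraint satisfaction problems of the kind analyzed by Feldman, Perkins and Vempala [10], and we use the pairwise correlation method of [9]. The new step is to let the arity grow as $\log(1/\epsilon)$ while the margin stays fixed. For this, the negative examples must avoid a whole Hamming ball of linear radius, while remaining independent on a linear number of coordinates. The secret then has $\log(1/\epsilon)/\gamma^2$ bits, and a useful query must in effect guess a constant fraction of them.

Our lower bounds use no complexity assumption, but they concern statistical queries and low-degree tests, not all algorithms. We do not determine the exponent for general half-spaces when the tolerance is unrestricted. We have not tried to optimize the constants, which are large.

## 2 Preliminaries

Let $P$ be a distribution over $X\times\{-1,1\}$. For a hypothesis $h:X\to\{-1,1\}$ and a real function $f$ on $X$, put
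$$\mathbf{er}_P(h)=\Pr[h(x)\ne y],\qquad \mathbf{er}^\gamma_P(f)=\Pr[yf(x)<\gamma].$$
For a class $F$, let $\mathbf{er}^\gamma_P(F)=\inf_{f\in F}\mathbf{er}^\gamma_P(f)$. Throughout, $0<\gamma\le 1$, $\mathrm{sign}(0)=1$, and $\log$ is to base 2.

We consider two classes of linear functions $x\mapsto v\cdot x$.

- The class $H_n$ of *half-spaces* has $\|v\|_2\le1$. Its domain is the unit ball of $\mathbf R^n$.
- The class $V_n$ of *votes* has $\|v\|_1\le1$. Its domain is $\{-1,1\}^n$, whose coordinates are the predictions of $n$ base classifiers.

A *statistical query* of tolerance $\tau$ is a function $\phi:X\times\{-1,1\}\to[-1,1]$. The oracle may answer with any number within $\tau$ of $\mathbf E_P\phi$. Learners may be randomized and adaptive, and their internal computation is unrestricted.

**Definition 1.** *Let $0<2\epsilon\le\eta\le1/2$. An* $(\eta,\epsilon)$-learner *for $F$ at margin $\gamma$ is a statistical query algorithm with the following property. For every $P$ with $\mathbf{er}^\gamma_P(F)\le\eta$ and every valid oracle, with probability at least $1/2$ it outputs an $h$ with*
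$$\mathbf{er}_P(h)\le\mathbf{er}^\gamma_P(F)+\epsilon .$$

**Notation:** We always write $r=\eta/\epsilon$.

For a distribution $\nu$ on $\{-1,1\}^L$ and $S\subseteq[L]$, let $\hat\nu(S)=\mathbf E_\nu\prod_{j\in S}u_j$. We call $\nu$ *$t$-wise uniform* if $\hat\nu(S)=0$ whenever $1\le|S|\le t$. We need a standard fact about codes.

**Lemma 1.** *If $L$ is a positive multiple of 64, there is an $(L/64)$-wise uniform distribution on $\{-1,1\}^L$ supported on vectors with at least $L/4$ negative coordinates.*

*Proof.* Let $t=L/64$. The binary entropy of $1/64$ is less than $1/8$, so $\sum_{j\le t}\binom Lj<2^{L/8}$. We can therefore choose greedily $L$ vectors in $\mathbf F_2^{L/8}$, any $t$ of which are linearly independent. Take them as the columns of a matrix, and let $\mathcal C$ be its row space. The uniform distribution on any coset of $\mathcal C$ is uniform on every $t$ coordinates.

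By Hoeffding's inequality, a random coset contains a word of weight less than $L/4$ with probability at most $2^{L/8}e^{-L/8}<1$. Choose a coset with no such word, and replace each bit $z$ by $(-1)^z$. $\square$

## 3 A Family of Hard Distributions

Fix integers $L,d$, a distribution $\nu$ on $\{-1,1\}^L$, and $0<\eta\le1/2$. Let
$$Z=[d]^L\times\{-1,1\}^L .$$
A *secret* is a table $w\in\{-1,1\}^{L\times d}$. A point $(i,b)\in Z$ selects one entry in each row of the table and guesses its value. The vector $u\in\{-1,1\}^L$ given by
$$u_j=b_j\,w_{j,i_j}$$
records which guesses are right.

The distribution $P_w$ has domain $Z\cup\{*\}$ and is defined as follows.

- With probability $\eta$, the label is $+1$ and $(i,b)$ is uniform.
- With probability $\eta$, the label is $-1$. Here $i$ is uniform, $u$ is drawn independently from $\nu$, and $b_j=u_jw_{j,i_j}$.
- With probability $1-2\eta$, the example is $(*,+1)$.

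The distribution $P_0$ is defined in the same way, except that $(i,b)$ is uniform for both labels. Every hypothesis has error at least $\eta$ under $P_0$.

**Theorem 1.** *Let $L$ be a positive multiple of 64, and let $\nu$ be $(L/64)$-wise uniform. Let $a\ge1$, and suppose that $D=2^{-1040a}d\ge1$. Put $\zeta=2^{-3aL}$.*

*Consider any algorithm that makes at most $2^{200DL}$ queries of tolerance at least $\eta\zeta$. There are a secret $w$ and a valid oracle for $P_w$ such that, with probability greater than $1/2$, its output satisfies $\mathbf{er}_{P_w}(h)\ge\eta(1-\zeta)$.*

*Proof.* Inner products below refer to the uniform distribution on $Z$. Relative to that distribution, the negative examples of $P_w$ have density $1+g_w$, where
$$g_w(i,b)=\sum_{S\ne\emptyset}\hat\nu(S)\prod_{j\in S}b_jw_{j,i_j}.$$
For two secrets $w,w'$, let $\rho_j=\frac1d\sum_{l=1}^d w_{j,l}w'_{j,l}$. Averaging over $b$ and then over $i$ gives
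$$\langle g_w,g_{w'}\rangle=\sum_{S\neq\emptyset}\hat\nu(S)^2\prod_{j\in S}\rho_j .$$
In particular, $|\langle g_w,g_{w'}\rangle|\le2^L$.

We first show that this inner product is almost always much smaller. Put $t=L/64$ and $\theta=2^{-1024a}$. Each set $S$ that contributes has more than $t$ elements. Keep $t$ of its factors and bound the others by 1. The inequality of arithmetic and geometric means then gives
$$\prod_{j\in S}|\rho_j|\le(\|\rho\|_2^2/t)^{t/2}.$$
So $\|\rho\|_2^2\le\theta t$ implies
$$|\langle g_w,g_{w'}\rangle|\le2^L\theta^{t/2}=2^{L-8aL}\le2^{-7aL}.$$

Fix $w$ and draw $w'$ uniformly. The $\rho_j$ are independent averages of $d$ random signs. With $G$ a standard Gaussian,
$$\mathbf E e^{d\rho_j^2/4}=\mathbf E e^{G\rho_j\sqrt{d/2}}\le\mathbf Ee^{G^2/4}=\sqrt2 .$$
Markov's inequality gives $\Pr[\|\rho\|_2^2>\theta t]\le2^{L/2}e^{-\theta dL/256}$. Also $\theta d/256=2^{16a-8}D\ge256aD$. Therefore, for every $w$,
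$$\Pr_{w'}\big[\,|\langle g_w,g_{w'}\rangle|>2^{-7aL}\,\big]\le 2^{-256aDL}.\tag{1}$$

Next, fix a query $\phi$, and let $\psi$ be its restriction to $Z\times\{-1\}$. Then
$$\mathbf E_{P_w}\phi-\mathbf E_{P_0}\phi=\eta\langle\psi,g_w\rangle .$$
Let $A$ be the set of secrets with $\langle\psi,g_w\rangle>\zeta$, and suppose that it contains a fraction $p>0$ of all secrets. Since $\|\psi\|\le1$, the Cauchy–Schwarz inequality and (1) give
$$\zeta^2\le\|\mathbf E_{w\in A}\,g_w\|^2=\mathbf E_{w,w'\in A}\langle g_w,g_{w'}\rangle\le2^{-7aL}+2^L\,\frac{2^{-256aDL}}p .$$
The first term on the right is at most $\zeta^2/2$. Hence
$$p\le2^{L+1+6aL-256aDL}\le2^{-248aDL}.$$
The same argument applies to $-\phi$. Say that $\phi$ *detects* $w$ if its expectations under $P_w$ and $P_0$ differ by more than $\eta\zeta$. We have shown that each query detects at most a fraction $2\cdot2^{-248aDL}$ of the secrets.

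Finally, let the oracle for $P_w$ return $\mathbf E_{P_0}\phi$ whenever this is a valid answer, and $\mathbf E_{P_w}\phi$ otherwise. Fix the coins of the algorithm, and run it with every query answered by $\mathbf E_{P_0}\phi$. This produces a list of queries and a hypothesis $h$, none of which depends on $w$. Add the indicator of $h(x)\ne y$ to the list.

The fraction of secrets detected by some function on the list is at most
$$(2^{200DL}+1)\cdot2\cdot2^{-248aDL}<1/2 .$$
For every other secret, the run against the oracle for $P_w$ is the same run, and
$$\mathbf{er}_{P_w}(h)\ge\mathbf{er}_{P_0}(h)-\eta\zeta\ge\eta(1-\zeta).$$
Averaging over the coins proves the theorem. $\square$

The estimate (1) also limits tests that see the examples themselves.

**Corollary 1.** *Under the assumptions of Theorem 1, let $m\le1/(\eta\zeta)$. Let $T$ be a function of $m$ examples that is a sum of terms, each depending on at most $D$ of them. Then, for a uniformly random secret,*
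$$\big|\mathbf E_w\mathbf E_{P_w^m}T-\mathbf E_{P_0^m}T\big|^2\le2^{-3L}\,\mathrm{Var}_{P_0^m}(T).$$

*Proof.* The likelihood ratio of one example is $1+\mathbf 1[y=-1]g_w$, and the second term has mean zero under $P_0$. Expand the product over the $m$ examples and average over $w$. Terms indexed by different sets of examples are orthogonal. Those involving more than $D$ examples are orthogonal to $T$.

By the Cauchy–Schwarz inequality and (1), the left side is at most the variance of $T$ times
$$\sum_{1\le j\le D}\binom mj\eta^j\,\mathbf E_{w,w'}\langle g_w,g_{w'}\rangle^j\le\sum_{j\ge1}2^{-4aLj}+D\,2^{4aDL-256aDL}\le2^{-3L}.\qquad\square$$

If $\nu$ is the coset of Lemma 1, an algorithm with access to examples can use Gaussian elimination. Nothing here depends on that linear structure. For example, one may flip a random set of $L/16$ coordinates of $u$. The result is still $(L/64)$-wise uniform, and it has at least $3L/16$ negative coordinates. This changes only the constants below.

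## 4 Boosting Random Guesses

All our algorithms draw a pool of functions at random, without looking at the data, and then boost. The booster is a version of those of Feldman [8] and Kalai and Kanade [12]. We include the analysis, since the margin and the tolerance need some care.

**Definition 2.** *Let $h_g:X\to[-1,1]$ be a function indexed by a random seed $g$. This family* $(\delta,\Lambda,M)$-represents *$f$ on $X'\subseteq X$ if there is a function $c$ with $\mathbf E|c(g)|\le\Lambda$ and $\mathbf E\,c(g)^2\le M$, such that $p(x)=\mathbf E[c(g)h_g(x)]$ satisfies, for all $x\in X'$,*

- *$|p(x)|\le1+\delta$, and*
- *$p(x)\,\mathrm{sign}f(x)\ge1$ whenever $|f(x)|\ge\gamma$.*

The first moment of $c$ will control the tolerance, and the second the size of the pool.

**Theorem 2.** *Fix a family $h_g$, numbers $\Lambda,M\ge1$, and $0<\epsilon\le1$. There is an algorithm that makes $O(M\Lambda^2/\epsilon^4)$ queries of tolerance $\Omega(\epsilon/\Lambda)$ and has the following property. If the family $(\delta,\Lambda,M)$-represents $f$ on a set of full measure under $P$, then with probability at least $4/5$,*
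$$\mathbf{er}_P(h)\le(1+\delta)\,\mathbf{er}_P^\gamma(f)+\epsilon .$$

*Proof.* Put $\epsilon'=\epsilon/4$ and $\alpha=\epsilon'/(10\Lambda)$. Draw $N=\lceil100M/\epsilon'^2\rceil$ seeds. For the analysis, let
$$\tilde p=\frac1N\sum_{l=1}^N c(g_l)h_{g_l}.$$
The expected value of $\mathbf E_P|\tilde p-p|$ is at most $\sqrt{M/N}$. By Markov's inequality, with probability at least $4/5$ we have both
$$\mathbf E_P|\tilde p-p|\le\epsilon'\qquad\text{and}\qquad\frac1N\sum_l|c(g_l)|\le10\Lambda .$$
Assume that this happens.

The algorithm maintains a function $G:X\to[-1,1]$, initially zero. In each round it estimates $\mathbf E_P[(y-G)h']$ to within $\alpha$, for each $h'$ among $\pm h_{g_1},\dots,\pm h_{g_N}$ and $-\mathrm{sign}\,G$. If some estimate exceeds $2\alpha$, it replaces $G$ by $G+\alpha h'$, clipped to $[-1,1]$. Otherwise it outputs $h=\mathrm{sign}\,G$.

An update decreases $\mathbf E_P(y-G)^2$ by at least $\alpha^2$, since clipping cannot increase the distance to $y$. So there are at most $1/\alpha^2$ updates. This gives the bounds on the queries.

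At termination, each of the estimated expectations is at most $3\alpha$. Hence $\mathbf E_P[(y-G)\tilde p]\le3\epsilon'$, and
$$\mathbf E_P[(y-G)p]\le5\epsilon',\qquad-\mathbf E_P[(y-G)h]\le3\epsilon'.$$
Write $\beta=\mathbf{er}^\gamma_P(f)$, and let $\bar p$ be $p$ clipped to $[-1,1]$. Note that $y(y-G)\ge0$. If $yf(x)\ge\gamma$, then $yp(x)\ge1=y\bar p(x)$, so $(y-G)\bar p\le(y-G)p$. On every other example, $(y-G)\bar p\le(y-G)p+2\delta$. It follows that
$$\mathbf E_P[(y-G)(\bar p-h)]\le8\epsilon'+2\delta\beta .$$
Since $G\cdot(\bar p-h)\le0$ everywhere and $\mathbf E_P[y\bar p]\ge1-2\beta$, we get
$$1-2\,\mathbf{er}_P(h)=\mathbf E_P[yh]\ge1-2\beta-2\delta\beta-8\epsilon'.$$
This is the claimed bound. $\square$

**Corollary 2.** *Suppose that one family $(1/(4r),\Lambda,M)$-represents every $f\in F$ on a set of full measure. Then $F$ has an $(\eta,\epsilon)$-learner that makes $O(M\Lambda^2/\epsilon^4)$ queries of tolerance $\Omega(\epsilon/\Lambda)$.*

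*Proof.* Apply Theorem 2 with accuracy $\epsilon/4$ to an $f$ with $\mathbf{er}_P^\gamma(f)\le\mathbf{er}_P^\gamma(F)+\epsilon/4$. Note that $\delta\,\mathbf{er}^\gamma_P(F)\le\epsilon/4$. $\square$

Each round can be simulated from a fresh sample of size $O(\alpha^{-2}\log(N/\alpha))$. So these learners can be run with a number of examples polynomial in $\Lambda$, $1/\epsilon$ and $\log M$.

## 5 Half-spaces with a margin

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for $H_n$ at margin $\gamma$.*

*(a) There is an $(\eta,\epsilon)$-learner that makes $O((8r)^{2/\gamma^2}/\epsilon^4)$ queries of tolerance $\Omega(\epsilon)$.*

*(b) Let $a\ge1$, $\gamma\le2^{-Ca}$, $r\ge2^{65}$ and $n\ge\gamma^{-2}\log r$. Every $(\eta,\epsilon)$-learner with tolerance at least $\eta r^{-a}$ makes at least $r^{2^{-Ca}/\gamma^2}$ queries.*

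*Proof.* For (a), let $g$ be a standard Gaussian vector and $h_g(x)=\mathrm{sign}(g\cdot x)$. Put $\delta=1/(4r)$ and $\lambda^2=2\ln(2/\delta)/\gamma^2$. To represent $v\cdot x$, take
$$c(g)=(1+\delta)\exp(\lambda\,g\cdot v-\lambda^2\|v\|_2^2/2).$$
Then $p(x)=(1+\delta)\,\mathbf E\,\mathrm{sign}((g+\lambda v)\cdot x)$. If $|v\cdot x|\ge\gamma$, the Gaussian tail bound gives
$$p(x)\,\mathrm{sign}(v\cdot x)\ge(1+\delta)(1-e^{-\lambda^2\gamma^2/2})=(1+\delta)(1-\delta/2)\ge1 .$$
We may take $\Lambda=2$ and $M=4e^{\lambda^2}=4(8r)^{2/\gamma^2}$. Now apply Corollary 2.

For (b), let $L$ be the largest multiple of 64 with $2^{L+1}\le r$. Then $L\ge64$ and $r\le2^{3L}$. Let $d=\lfloor1/(64\gamma^2)\rfloor$, and take $\nu$ from Lemma 1. We place $Z\cup\{*\}$ in the unit ball of $\mathbf R^{L\times d}\times\mathbf R$, which has dimension at most $n$. With $e_{j,l}$ the standard basis of $\mathbf R^{L\times d}$, put
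$$x(i,b)=\frac1{\sqrt2}\Big(\frac1{\sqrt L}\sum_{j=1}^Lb_je_{j,i_j},\ 1\Big),\qquad x(*)=\Big(0,\ -\frac1{3\sqrt2}\Big).$$
For a secret $w$, let
$$v_w=4\sqrt2\,\gamma\,\big(w/\sqrt L,\ -3/4\big).$$
Then $\|v_w\|_2^2=32\gamma^2(d+9/16)\le1$. Also $v_w\cdot x(*)=\gamma$, and
$$v_w\cdot x(i,b)=4\gamma\Big(\frac1L\sum_ju_j-\frac34\Big).\tag{2}$$

On a negative example, the average of the $u_j$ is at most $1/2$, so (2) is at most $-\gamma$. On a positive example from $Z$, all the $u_j$ equal 1 with probability $2^{-L}$, and then (2) equals $\gamma$. Identifying $P_w$ with its image, we obtain
$$\mathbf{er}^\gamma_{P_w}(H_n)\le\eta(1-2^{-L}).$$
As $\epsilon\le\eta2^{-L-1}$, the learner must reach error at most $\eta(1-2^{-L-1})$, which is less than $\eta(1-2^{-3aL})$.

Composing its queries and its hypothesis with the map $x(\cdot)$ gives an algorithm on $Z\cup\{*\}$. Its tolerance is at least $\eta r^{-a}\ge\eta2^{-3aL}$. For $C$ large enough,
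$$D=2^{-1040a}d\ge2^{-Ca}/\gamma^2\ge1 .$$
By Theorem 1, the number of queries exceeds $2^{200DL}\ge r^D$. $\square$

**Corollary 3.** *For every $a\ge1$ there is a $c>0$ such that the following holds for every positive function $f$ and every $\gamma\le c$. Suppose that, for all $n$, $\epsilon$ and $P$, an algorithm with tolerance $(\epsilon/n)^a/f(\gamma)$ achieves error $\mathbf{er}^\gamma_P(H_n)+\epsilon$ with probability at least $1/2$. Then, for all sufficiently small $\epsilon$, it makes at least $(1/\epsilon)^{c/\gamma^2}$ queries in dimension $n=\lceil\gamma^{-2}\log(1/\epsilon)\rceil$.*

*Proof.* Take $\eta=1/2$. For small $\epsilon$ the tolerance is at least $\eta r^{-2a}$, so Theorem 3(b) applies with $2a$ in place of $a$. $\square$

For fixed $0<\delta\le1$, the representation in part (a) and Theorem 2 give error $(1+\delta)\,\mathrm{opt}+\epsilon$ with $2^{O(1/\gamma^2)}/\epsilon^4$ queries of tolerance $\Omega(\epsilon)$. By Corollary 3, removing the factor $1+\delta$ puts $1/\gamma^2$ back into the exponent of $1/\epsilon$.

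We next consider the dependence on $a$. Let $H_n^R$ consist of the members of $H_n$ that satisfy $|v\cdot x|\le R\gamma$ almost surely under $P$. This class depends on $P$, and the learner need not know it.

**Theorem 4.** *Fix $R\ge7$. The lower bound of Theorem 3(b) holds for $H_n^R$. Conversely, there are $c,a_0>0$, depending only on $R$, such that for every $a\ge a_0$ the class $H_n^R$ has an $(\eta,\epsilon)$-learner with tolerance $\eta r^{-a}$ that makes*
$$O\big(r^{\,2^{-ca}/\gamma^2+2a}/\epsilon^4\big)$$
*queries.*

*Proof.* The values in (2) lie in $[-7\gamma,\gamma]$, which proves the first statement.

For the second we use the random Fourier features of Rahimi and Recht [14]; see [4] for related tradeoffs between the norm of the coefficients and the number of features. The idea is to build a step function from low frequencies and large coefficients. This costs tolerance, but low frequencies are much easier to guess.

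Let $\delta=1/(4r)$, and let $k$ be the least odd integer with $k\ge8R^2\ln(4/\delta)$. Thus $k=O(R^2\ln r)$. Let $Q(z)$ be $1+\delta$ times the expected majority of $k$ independent signs of mean $z$. This is an odd polynomial of degree at most $k$, bounded by $1+\delta$ on $[-1,1]$. Hoeffding's inequality gives $Q(z)\ge1$ for $1/(2R)\le z\le1$. From the Fourier expansion of majority and the Cauchy–Schwarz inequality, the absolute values of the coefficients of $Q$ sum to at most $2\cdot2^{k/2}$.

For a parameter $\omega\ge1$, put $\xi=1/(\omega R\gamma)$ and
$$p(x)=Q\big(\omega\sin(\xi\,v\cdot x)\big).$$
Suppose that $|v\cdot x|\le R\gamma$. Then the argument of $Q$ lies in $[-1,1]$ and has the sign of $v\cdot x$. If also $|v\cdot x|\ge\gamma$, its absolute value is at least $1/(2R)$, because $\sin s\ge s/2$ on $[0,1]$. So $p$ meets the two conditions of Definition 2. Expanding the odd powers of the sine gives
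$$p(x)=\sum_{j=1}^k\beta_j\sin(j\xi\,v\cdot x),\qquad\sum_j|\beta_j|\le2(\sqrt2\,\omega)^k .$$

For a standard Gaussian vector $g$, let
$$h_g(x)=e^{k(\|x\|_2^2-1)/2}\sin(\sqrt k\,g\cdot x),\qquad J_z(g)=\exp\Big(\frac{g\cdot z}{\sqrt k}-\frac{\|z\|_2^2}{2k}\Big).$$
The function $J_z$ is the density of a Gaussian shifted by $z/\sqrt k$, relative to the standard one. Hence
$$\mathbf E[J_z(g)h_g(x)]=e^{-k/2}\sin(z\cdot x),\qquad\mathbf EJ_z=1,\qquad\mathbf EJ_z^2=e^{\|z\|_2^2/k}.$$
The coefficient function $e^{k/2}\sum_j\beta_jJ_{j\xi v}(g)$ therefore produces $p$. By the triangle inequalities in $L_1$ and $L_2$, we may take
$$\Lambda=2(3\omega)^k,\qquad M=\Lambda^2e^{k\xi^2}=\Lambda^2r^{O(1/(\omega\gamma)^2)}.$$

Choose $\omega=2^{ca}$. If $c$ is small and $a_0$ is large in terms of $R$, then $\Lambda\le r^{a/2}$ and $e^{k\xi^2}\le r^{2^{-ca}/\gamma^2}$. The tolerance $\Omega(\eta/(r\Lambda))$ of Corollary 2 is then at least $\eta r^{-a}$, and the number of queries is as stated. $\square$

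In particular, for small $\gamma$, some $a=O(\log(1/\gamma))$ brings the exponent for $H_n^R$ down from order $1/\gamma^2$ to order $\log(1/\gamma)$. The next theorem shows that this requires the bound on the range. For $H_n$, the exponent is at least $\gamma^{-1+o(1)}$ whenever $a=\gamma^{-o(1)}$ and $r$ and $n$ are large enough.

**Theorem 5.** *There is an absolute $c>0$ such that the following holds. Let $k$ be a positive multiple of 4, $\gamma\le c/k^2$, $r\ge2k^{64}$ and $n\ge\gamma^{-2}\log r$. Every $(\eta,\epsilon)$-learner for $H_n$ with tolerance at least $\eta r^{-k/\log k}$ makes at least $r^{c/(\gamma k\log k)}$ queries.*

*Proof.* Let $K$ be the largest multiple of 64 with $2k^K\le r$, so that $r\le k^{3K}$. Put $L=kK$ and $d=\lfloor1/(4\gamma k^2)\rfloor$. Divide the $L$ rows of the secret into $K$ blocks of $k$.

Let $\nu$ first draw the $K$ block products of $u$ from the distribution of Lemma 1, and then draw $u$ uniformly subject to these products. For nonempty $S$, the coefficient $\hat\nu(S)$ vanishes unless $S$ is a union of more than $K/64$ blocks. So $\nu$ is $(L/64)$-wise uniform.

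Let $s_l$ be the sum of the $u_j$ in block $l$, and let $U=\frac1K\sum_ls_l^2$. A block with product $-1$ has $|s_l|\ge2$, since $k/2$ is even. So $U\ge1$ on every negative example. On a positive example from $Z$, we have $U=0$ with probability at least $k^{-K}$.

Write $s_l=x_l\cdot w_l$, where $x_l$ is the sum of $b_je_{j,i_j}$ over the block, and $w_l$ is the part of $w$ in the block. Put $x(*)=(0,1)$ and
$$x(i,b)=\frac1{\sqrt2}\Big(\Big(\frac{x_l\otimes x_l}{k\sqrt K}\Big)_{l\le K},\ 1\Big),\qquad v_w=\sqrt2\,\gamma\Big(\Big(\frac{-2k\,w_l\otimes w_l}{\sqrt K}\Big)_{l\le K},\ 1\Big).$$
The dimension is $Kk^2d^2+1\le n$. The points have norm 1, and $\|v_w\|_2^2=2\gamma^2(4k^4d^2+1)\le1$. Also $v_w\cdot x(i,b)=\gamma(1-2U)$ and $v_w\cdot x(*)\ge\gamma$.

The learner must therefore reach error at most $\eta(1-k^{-K}/2)$, which is less than $\eta(1-2^{-3L})$. We have $2^{3L}\ge r^{k/\log k}$, so its tolerance is at least $\eta2^{-3L}$. Apply Theorem 1 with $a=1$. For $c$ small enough, $D\ge c/(\gamma k^2)\ge1$, and the number of queries exceeds $2^{200DL}\ge r^{Dk/\log k}$. $\square$

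## 6 Votes with a margin

For votes, each row of the secret can be longer by a factor of $\log n$. This comes from the known fact that the convex hull of $n$ functions can shatter about $\gamma^{-2}\log n$ points at scale $\gamma$; see [3] for bounds on this quantity. We prove the form that we need.

**Lemma 2.** *For positive integers $B$ and $m$, there is a set of at most $(2B)^42^m$ functions from $[B]\times[m]$ to $\{-1,1\}$ whose convex hull contains every function bounded in absolute value by $1/\sqrt{3B}$.*

*Proof.* Polynomials of degree at most three over a field of characteristic two give a 4-wise uniform vector $\sigma\in\{-1,1\}^B$ that takes at most $(2B)^4$ values. Use the functions $(l,l')\mapsto\sigma_l\sigma'_{l'}$, where $\sigma'$ ranges over $\{-1,1\}^m$.

For $z\in\mathbf R^B$ we have $\mathbf E(\sigma\cdot z)^2=\|z\|_2^2$ and $\mathbf E(\sigma\cdot z)^4\le3\|z\|_2^4$. By Hölder's inequality,
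$$\mathbf E|\sigma\cdot z|\ge\|z\|_2/\sqrt3\ge\|z\|_1/\sqrt{3B}.$$
So, for any array with columns $z_1,\dots,z_m$,
$$\max_{\sigma,\sigma'}\sum_{l'}\sigma'_{l'}\,(\sigma\cdot z_{l'})\ge\sum_{l'}\mathbf E|\sigma\cdot z_{l'}|\ge\frac1{\sqrt{3B}}\sum_{l'}\|z_{l'}\|_1 .$$
Thus the support function of the convex hull is at least that of the cube of radius $1/\sqrt{3B}$. Hence the convex hull contains the cube. $\square$

**Theorem 6.** *There is an absolute constant $C$ such that the following hold for $V_n$ at margin $\gamma$, where $n\ge2$.*

*(a) There is an $(\eta,\epsilon)$-learner that makes $n^{O(\gamma^{-2}\log r)}/\epsilon^4$ queries of tolerance $\Omega(\epsilon)$.*

*(b) Let $a\ge1$, $\gamma\le2^{-Ca}$, $r\ge2^{65}$ and $n\ge(\gamma^{-1}\log r)^{16}$. Every $(\eta,\epsilon)$-learner with tolerance at least $\eta r^{-a}$ makes at least $n^{2^{-Ca}\gamma^{-2}\log r}$ queries.*

*Proof.* For (a) we use the sampling argument of Schapire, Freund, Bartlett and Lee [15]. Put $\delta=1/(4r)$, and let $T$ be the least odd integer with $T\ge2\ln(4/\delta)/\gamma^2$. The seed is a uniformly random sequence of $T$ literals $\pm x_l$, and $h_g$ is their majority.

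Every $f\in V_n$ is the mean of a distribution $\pi$ on the $2n$ literals. Take $c(g)=(1+\delta)(2n)^T\prod_t\pi(g_t)$. If $|f(x)|\ge\gamma$, a majority of $T$ literals drawn from $\pi$ has the wrong sign with probability at most $\delta/4$. So $f$ is represented with $\Lambda=2$ and $M=4(2n)^T$, and Corollary 2 applies.

For (b), choose $L$ and $\nu$ as in the proof of Theorem 3(b). Let
$$B=\lfloor1/(192\gamma^2)\rfloor,\qquad m=\lfloor(\log n)/2\rfloor,\qquad d=Bm,$$
and identify $[d]$ with $[B]\times[m]$.

For each row $j$ and each function $\varphi$ of Lemma 2, introduce two base classifiers. Both take the value $b_j\varphi(i_j)$ at $(i,b)$, and they take opposite values at $*$. One more classifier equals $1$ on $Z$ and $-1$ at $*$. The number of classifiers is at most $2L(2B)^42^m+1\le n$, and we pad the list with constants.

By Lemma 2, the function $l\mapsto8\gamma w_{j,l}$ is a convex combination of the functions $\varphi$. Multiply its coefficients by $1/(2L)$, and divide each equally between the two corresponding classifiers for row $j$. Give the last classifier weight $-3\gamma$. The total absolute weight is $1/2+3\gamma\le1$. This vote equals $3\gamma$ at $*$, and on $Z$ it equals the right side of (2).

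The rest of the proof of Theorem 3(b) now applies unchanged. It shows that the learner makes more than $r^D$ queries, where $D=2^{-1040a}Bm\ge2^{-Ca}\gamma^{-2}\log n$ for $C$ large enough. Since $r^{\log n}=n^{\log r}$, the theorem follows. $\square$
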